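# A short convergence proof for the RJMCMC point process sampler with birth or death in a neighborhood

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ortner, Descombes and Zerubia extended the point process sampler of Geyer and Møller by non-jumping moves and by births and deaths in a neighborhood. They showed that the chain is reversible and, under four conditions, aperiodic, irreducible, Harris recurrent and geometrically ergodic. We give a short self-contained proof of this theorem.

A single balance identity gives reversibility and bounds the probabilities of gaining and of losing a point. A single induction then gives geometric convergence from every configuration. No small set and no ergodic theorem is used.

For convergence we assume a locally stable density, a positive reference intensity, and constant selection probabilities that give positive weight to uniform births and deaths. We also assume that the space splits into finitely many sets of mutual neighbors. The original bounds on proposal densities and Jacobians, and the assumed holding probability, are not needed.

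**Key-words:** point process sampler, RJMCMC, birth or death in a neighborhood, geometric ergodicity, Harris recurrence

## Introduction

When objects in an image are modeled by a point process, a sampler should be able to propose new objects near those already found. Ortner, Descombes and Zerubia [13] added such moves to the birth or death algorithm of Geyer and Møller [4]. Their main result [13, §5.4] is that the enlarged sampler keeps the convergence properties of the basic one.

Their proof follows Geyer [3]. It constructs an irreducibility measure and small sets, and estimates the acceptance ratio of each kernel to obtain a drift inequality. It then invokes the recurrence and ergodicity theorems of Meyn and Tweedie [11].

The proof given here rests on two observations:

- The density of an accepted birth is at most a constant times the probability of proposing the reverse death. The way births are generated is therefore irrelevant.
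- A suitable function of the *larger* of the sizes of two configurations contracts in one step, unless both configurations are empty. In that case they are equal, and there is nothing to compare.

Sections 1 to 4 give the setting and the earlier work. The theorem is stated in section 5.3 and proved in sections 5.4 and 5.5.

## 1 Notations

| Symbol | Meaning |
|---|---|
| $S$ | bounded Borel subset of $\mathbb R^d$ |
| $\mathcal C$ | space of finite subsets of $S$ (configurations) |
| $n(\mathbf x)$ | number of points of $\mathbf x\in\mathcal C$ |
| $\nu,\ f_\nu$ | finite nonzero intensity measure on $S$, and its Lebesgue density |
| $\mu$ | law of the Poisson process with intensity $\nu$ |
| $\pi=h\mu$ | target probability distribution |
| $P$ | transition kernel of the sampler $(X_t)_{t\ge0}$ |
| $\sim$ | symmetric neighborhood relation on $S$ |

All sets and maps are measurable. We write $\|\pi_1-\pi_2\|_{TV}=\sup_A|\pi_1(A)-\pi_2(A)|$.

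## 2 Point process framework

We take $f_\nu>0$, as Condition 3 of [13] does. For reversibility alone this is no restriction, since $\pi$-almost no configuration meets $\{f_\nu=0\}$. The density $h$ is normalized, but the algorithm only uses its ratios.

The Poisson law is defined by
$$\int g\,d\mu=e^{-\nu(S)}\sum_{n\ge0}\frac1{n!}\int_{S^n}g(\{u_1,\dots,u_n\})\,\nu(du_1)\cdots\nu(du_n).$$
Since $n/n!=1/(n-1)!$, every $G\ge0$ satisfies the Mecke identity
$$\int\sum_{v\in\mathbf y}G(\mathbf y\setminus v,v)\,\mu(d\mathbf y)=\iint G(\mathbf x,v)\,\nu(dv)\,\mu(d\mathbf x).\tag{1}$$

## 3 Basic Monte Carlo sampler for point processes

### 3.1 Earlier work

The algorithm of [4] proposes either to add a point with law $\nu/\nu(S)$ or to delete a uniformly chosen point. Geyer [3] proves its geometric ergodicity for locally stable densities with the drift function $A^{n(\mathbf x)}$; see also [7]. The acceptance rules below are those of Green [5]. Our verification of reversibility is the standard one, and the use of an involution is found in Tierney [15] and in [1].

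In continuous time, it is classical to compare the number of points with a birth and death chain on the integers, and to let two copies meet at the empty configuration. See Preston [14], Lotwick and Silverman [10] and Møller [12]. For processes with moves, see Lavancier and Le Guével [8] and Lavancier, Le Guével and Manent [9].

The idea of contracting a weighted oscillation in one step is taken from Hairer and Mattingly [6]. Their weight is a sum over the two states, and they need a one-step minorization on a large level set. Here the laws $P(\mathbf x,\cdot)$ and $P(\mathbf y,\cdot)$ are mutually singular once the sizes differ by three. We use a maximum instead and need no minorization. Defining a weight through its increments is a familiar device for birth and death chains [2].

### 3.2 Objectives of this work

We prove the whole proposition of [13, §5.4], without quoting any result on Markov chains. The algorithm is that of [13], and so is the idea of counting related pairs cell by cell in Lemma 1. Our contribution is the reduction of all the kernels to two inequalities, and the direct passage from these inequalities to convergence.

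## 4 Proposition kernels

The sampler mixes finitely many kernels $Q_m$, chosen with probabilities $p_m(\mathbf x)$ whose sum is at most one. Any missing probability, at this or a later stage of a proposal, leaves the state unchanged.

### 4.1 Birth or death kernels

Such a kernel proposes a birth with probability $p_b(\mathbf x)$, and the new point has density $b^{\mathbf x}(v)$ with respect to $\nu$. It proposes a death with probability $p_d(\mathbf x)$, and the point $v\in\mathbf x$ is chosen with probability $j_d^{\mathbf x}(v)$. There are two kinds.

**Uniform birth or death (BD).** Here $b^{\mathbf x}(v)=1/\nu(S)$ and $j_d^{\mathbf x}(v)=1/n(\mathbf x)$. A death proposed at $\emptyset$ does nothing.

**Birth or death in a neighborhood (BDN).** A birth picks $u\in\mathbf x$ uniformly and proposes $v=\eta_u(Z)$. Here $Z$ has a density $f_Z$, and $\eta_u$ is a diffeomorphism onto the set of neighbors of $u$. Thus $b^{\emptyset}=0$, and otherwise a change of variables gives
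$$b^{\mathbf x}(v)=\frac1{n(\mathbf x)f_\nu(v)}\sum_{u\in\mathbf x,\ u\sim v}f_Z(\eta_u^{-1}(v))\,|J_{\eta_u^{-1}}(v)|.$$
This formula will never be used.

A death picks a related pair uniformly, and then one of its two points uniformly. If $\deg_{\mathbf x}(v)$ is the number of other points of $\mathbf x$ related to $v$, then
$$j_d^{\mathbf x}(v)=\frac{\deg_{\mathbf x}(v)}{\sum_{u\in\mathbf x}\deg_{\mathbf x}(u)},$$
with $j_d^{\mathbf x}=0$ when there is no related pair.

**Green's ratio.** For either kind, set
$$B(\mathbf x,v)=p_m(\mathbf x)\,p_b(\mathbf x)\,b^{\mathbf x}(v),\qquad D(\mathbf x,v)=p_m(\mathbf x\cup v)\,p_d(\mathbf x\cup v)\,j_d^{\mathbf x\cup v}(v),$$
$$R(\mathbf x,v)=\frac{h(\mathbf x\cup v)\,D(\mathbf x,v)}{h(\mathbf x)\,B(\mathbf x,v)}.$$
The birth $\mathbf x\to\mathbf x\cup v$ is accepted with probability $\min(1,R)$, and the reverse death with probability $\min(1,1/R)$. For constant $p_m$, these are the ratios (45), (46), (49) and (50) of [13].

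We put $R=0$ whenever its numerator vanishes, and $R=\infty$ when only its denominator does. This also defines the moves from configurations where $h=0$.

### 4.2 Non jumping transformations

Such a kernel picks $u\in\mathbf x$ with probability $j^{\mathbf x}(u)$, and draws $z$ with density $f_Z^{(\mathbf x,u)}$ with respect to a $\sigma$-finite measure $s$. It proposes $\mathbf y=(\mathbf x\setminus u)\cup v$, where $v=\zeta_{\mathbf x}(u,z)$. The proposal is discarded if $v\notin S$ or $v\in\mathbf x\setminus u$. Let $\Omega$ be the set of remaining triples $\omega=(\mathbf x,u,z)$, with the measure
$$\xi(d\omega)=\mu(d\mathbf x)\sum_{u'\in\mathbf x}\delta_{u'}(du)\,s(dz).$$

As in [13], symmetry is part of the definition of these kernels. Each $\omega$ has a reverse move $T\omega=(\mathbf y,v,\tilde z)$, and $T$ is an involution of $\Omega$ that preserves $\xi$. This is the precise form of the requirements (12) and (13) of [13], which are imposed there to make the image of $\xi$ under $\omega\mapsto(\mathbf x,\mathbf y)$ symmetric.

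The move is accepted with probability $\min(1,\varphi(T\omega)/\varphi(\omega))$, where
$$\varphi(\omega)=h(\mathbf x)\,p_m(\mathbf x)\,j^{\mathbf x}(u)\,f_Z^{(\mathbf x,u)}(z),$$
and it is rejected if $\varphi(\omega)=0$. For constant $p_m$, this is the ratio (47) of [13].

*Comment.* When $f_\nu$ is not constant, a translation preserves $\xi/f_\nu(u)$ rather than $\xi$. One then uses that measure and replaces $\varphi$ by $f_\nu(u)\varphi$. The ratio gains the necessary factor $f_\nu(v)/f_\nu(u)$, and the proofs are unchanged.

## 5 The MCMC point process sampler

### 5.1 Algorithm

**Algorithm B.** *Given $X_t=\mathbf x$, select a kernel $Q_m$ with probability $p_m(\mathbf x)$, draw a proposal, and accept or reject it as in section 4. One of the kernels is BD, and its selection probability is denoted by $p_{BD}$.*

### 5.2 Conditions

We keep the numbering of [13].

**Condition 1 (stability).** *There is $R_h>0$ such that $h(\mathbf x\cup v)\le R_h\,h(\mathbf x)$ for all $\mathbf x$ and $v$.*

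**Condition 2 (mixture).** *The probabilities $p_m$, $p_b$ and $p_d$ do not depend on the state. The probability $p_{BD}$ is positive, and so are $p_b$ and $p_d$ for the kernel BD.*

The positivity is implicit in [13], whose bound (64) relies on it. Condition 2 of [13] also asks for a positive probability of proposing to do nothing. Condition 3 of [13] bounds $f_\nu$, $f_Z$ and the Jacobians above and away from zero. We need neither.

**Condition 4 (relation).** *There is a partition $S=S_1\cup\dots\cup S_k$ such that any two distinct points in the same $S_i$ are related.*

Different BDN kernels may use different relations and partitions. In that case $k$ is the largest number of cells.

*Comment.* It is stated in [13] that Condition 4 follows from a lower bound on the volume of neighborhoods (Condition 4b). This implication fails: split $S$ into two halves, and relate points that lie in different halves. The theorem of [13] is stated under Condition 4, as is ours.

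### 5.3 Property

**Theorem.** *The chain built by Algorithm B is $\pi$-reversible. Under Conditions 1, 2 and 4, there is $\rho\in(0,1)$ such that*
$$\|P^t(\mathbf x,\cdot)-\pi\|_{TV}\le\left(2^{n(\mathbf x)}+e^{2R_h\nu(S)}\right)\rho^t\qquad\text{for all }\mathbf x\in\mathcal C,\ t\ge0.\tag{2}$$
*Under these conditions the chain is aperiodic, $\pi$-irreducible, Harris recurrent and geometrically ergodic.*

Harris recurrence has its usual meaning: from every starting point, every set of positive $\pi$-measure is almost surely visited infinitely often. Geometric ergodicity means, as in [13], that for some $r>1$ the series $\sum_t r^t\|P^t(\mathbf x,\cdot)-\pi\|_{TV}$ converges for every $\mathbf x$.

### 5.4 Proof: $\pi$-reversibility

Fix a birth or death kernel. Its accepted births $\mathbf x\to\mathbf x\cup v$ have $\nu$-density $\beta=B\min(1,R)$. Its accepted deaths $\mathbf x\cup v\to\mathbf x$ have probability $\gamma=D\min(1,1/R)$. The definition of $R$ gives the **balance identity**
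$$h(\mathbf x)\,\beta(\mathbf x,v)=h(\mathbf x\cup v)\,\gamma(\mathbf x,v)=\min\{h(\mathbf x)B(\mathbf x,v),\ h(\mathbf x\cup v)D(\mathbf x,v)\}.\tag{3}$$
Call this common value $F(\mathbf x,v)$.

We must show that, for $g\ge0$, the integral $\iint g(\mathbf x,\mathbf y)\,\pi(d\mathbf x)P(\mathbf x,d\mathbf y)$ is unchanged when the arguments of $g$ are exchanged. By (3), and by (1) applied to the deaths, the accepted moves of our kernel contribute
$$\iint F(\mathbf x,v)\,\big[g(\mathbf x,\mathbf x\cup v)+g(\mathbf x\cup v,\mathbf x)\big]\,\nu(dv)\,\mu(d\mathbf x),$$
which is symmetric. The accepted moves of a non-jumping kernel contribute
$$\int_\Omega\min\{\varphi(\omega),\varphi(T\omega)\}\,g(\mathbf x,\mathbf y)\,\xi(d\omega),$$
which is symmetric by the substitution $\omega\mapsto T\omega$. All the remaining mass lies on the diagonal. Hence $P$ is $\pi$-reversible, and in particular $\pi P=\pi$. ∎

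### 5.5 Proof: stability properties

Assume Conditions 1, 2 and 4. With $p_b$ and $p_d$ those of the kernel BD, set
$$c=2kR_h\nu(S),\qquad \delta=\frac{p_{BD}\min(p_b,p_d)}{\max(1,R_h\nu(S))}.$$

#### 5.5.1 Gaining and losing a point

**Lemma 1.** *Let $n=n(\mathbf x)$ and let $X$ have law $P(\mathbf x,\cdot)$. Then $n(X)\le n+1$, and*
$$\mathbb P\big(n(X)=n+1\big)\le\frac c{n+1},\qquad \mathbb P\big(n(X)\le\max(n-1,0)\big)\ge\delta.$$

**Proof.** No move adds more than one point. Dividing (3) by $h(\mathbf x)$ or by $h(\mathbf x\cup v)$, and using Condition 1, we get
$$\beta\le R_hD,\qquad \gamma\ge\min(D,\ B/R_h).\tag{4}$$
The division is legitimate if $h(\mathbf x\cup v)>0$, since then $h(\mathbf x)>0$. Otherwise $\beta=0$ and $\gamma=D$, so (4) still holds.

*Gaining a point.* We claim that $j_d^{\mathbf y}(v)\le 2k/n(\mathbf y)$ for all $v\in\mathbf y$. This is clear for BD. For BDN, let $\mathbf y$ have $N$ points, of which $N_i$ lie in $S_i$, and write $j=j_d^{\mathbf y}(v)\le1$. A point of $\mathbf y$ in $S_i$ has degree at least $N_i-1$. By the Cauchy–Schwarz inequality,
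$$j\,\frac{N^2}{k}\le j\sum_iN_i^2\le j\sum_{u\in\mathbf y}\big(\deg_{\mathbf y}(u)+1\big)=\deg_{\mathbf y}(v)+jN\le2N,$$
which proves the claim. By (4), kernel $m$ therefore has $\beta\le 2kR_h\,p_m/(n+1)$. Integrating over $v$ and summing over $m$ gives the first bound.

*Losing a point.* We use only BD. If $n\ge1$, then by (4) each of the $n$ points is deleted with probability at least
$$p_{BD}\min\Big(\frac{p_d}{n},\ \frac{p_b}{R_h\nu(S)}\Big)\ge\frac\delta n.$$
If $n=0$, a death is proposed with probability $p_{BD}\,p_d\ge\delta$, and the configuration stays empty. ∎

#### 5.5.2 Geometric ergodicity

Put $a=\delta^2/(4c)$ and define
$$w_1=1,\qquad w_{n+1}=w_n\min\{2,\ a(n+1)\},\qquad W(n)=w_1+\dots+w_n,\qquad W(0)=0.$$
Then $W$ is increasing, and $1\le W(n)\le2^n$ for $n\ge1$. Since $w_n$ eventually doubles at each step, $K=\sup_{n\ge1}W(n)/w_n$ is finite. Set
$$\rho=1-\frac{\delta^2}{2K}\in(0,1),\qquad N(\mathbf x,\mathbf y)=\max\{n(\mathbf x),n(\mathbf y)\}.$$

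**Lemma 2.** *For every $A\subseteq\mathcal C$, all $\mathbf x,\mathbf y\in\mathcal C$ and all $t\ge0$,*
$$|P^t(\mathbf x,A)-P^t(\mathbf y,A)|\le\rho^t\,W(N(\mathbf x,\mathbf y)).$$

**Proof.** We use induction on $t$. Write $N=N(\mathbf x,\mathbf y)$. If $N=0$, then $\mathbf x=\mathbf y=\emptyset$ and both sides vanish for every $t$. So let $N\ge1$. The case $t=0$ holds because $W(N)\ge1$.

Draw $X$ from $P(\mathbf x,\cdot)$ and $Y$ from $P(\mathbf y,\cdot)$ independently, and put $N'=N(X,Y)\le N+1$. Only a configuration of size $N$ can reach size $N+1$, so Lemma 1 gives $\mathbb P(N'=N+1)\le 2c/(N+1)$. Lemma 1 and independence give $\mathbb P(N'\le N-1)\ge\delta^2$. Since $w_{N+1}\le a(N+1)w_N$,
$$\mathbb E\,W(N')\le W(N)+\frac{2c}{N+1}\,w_{N+1}-\delta^2w_N\le W(N)-\frac{\delta^2}{2}\,w_N\le\rho\,W(N).$$
The induction hypothesis now yields
$$|P^{t+1}(\mathbf x,A)-P^{t+1}(\mathbf y,A)|\le\mathbb E\,|P^t(X,A)-P^t(Y,A)|\le\rho^t\,\mathbb E\,W(N')\le\rho^{t+1}W(N).\qquad∎$$

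We integrate Lemma 2 with respect to $\pi(d\mathbf y)$. Since $\pi P^t=\pi$ and $W(N(\mathbf x,\mathbf y))\le2^{n(\mathbf x)}+2^{n(\mathbf y)}$,
$$|P^t(\mathbf x,A)-\pi(A)|\le\rho^t\Big(2^{n(\mathbf x)}+\int2^{n(\mathbf y)}\,\pi(d\mathbf y)\Big).$$
Condition 1 gives $h(\mathbf y)\le R_h^{n(\mathbf y)}h(\emptyset)$, so the last integral is at most
$$h(\emptyset)\,e^{-\nu(S)}\sum_{n\ge0}\frac{(2R_h\nu(S))^n}{n!}=\pi(\{\emptyset\})\,e^{2R_h\nu(S)}\le e^{2R_h\nu(S)}.$$
This proves (2). Geometric ergodicity follows with any $r\in(1,1/\rho)$.

#### 5.5.3 Irreducibility, aperiodicity and Harris recurrence

Let $\pi(A)>0$. By (2), for every $\mathbf x$ we have $P^t(\mathbf x,A)>0$ for all large $t$. This gives $\pi$-irreducibility. It also gives aperiodicity, since in a cycle of length at least two these probabilities would vanish infinitely often.

Let $\theta(\mathbf x)$ be the probability that the chain started at $\mathbf x$ never visits $A$, and let $\theta^*=\sup\theta$. The function $\theta$ vanishes on $A$, so the Markov property gives
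$$\theta(\mathbf x)\le\mathbb E_{\mathbf x}\,\theta(X_t)\le\big(1-P^t(\mathbf x,A)\big)\,\theta^*.$$
Letting $t\to\infty$ and then taking the supremum over $\mathbf x$, we obtain $\theta^*\le(1-\pi(A))\,\theta^*$. Hence $\theta^*=0$. For each $t$, the probability of avoiding $A$ from time $t$ onward is then $\mathbb E_{\mathbf x}\,\theta(X_t)=0$. So $A$ is almost surely visited infinitely often, and the theorem is proved. ∎

## Conclusion

Under Conditions 1, 2 and 4, the convergence theorem of [13] follows from the balance identity (3), one counting inequality and one induction. The rate $\rho$ depends only on $R_h\nu(S)$, on $k$ and on the selection probabilities of the uniform kernel. We have not tried to optimize it.

The proof never looks at the birth density of a neighborhood kernel. Under the same conditions, it therefore applies to any other birth density used with the same death rule and the corresponding Green ratio. This includes the pre-explorative births of [13, §7.2].
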